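# Whom to Persuade: Seeding Trust on Scale-Free Networks in the Symmetric N-Player Trust Game with Super-linear Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-off intervention changes the strategies of some players and leaves the rest to imitation. We ask how many players, and which ones, must be changed for trust eventually to take over in the symmetric N-player Trust Game of Lim and Masuda. We assume super-linear payoffs, any fixed positive selection strength and no mutation. For large Barabási–Albert networks of $Z$ nodes, grown by sequential attachment, whose residents neither invest nor reciprocate, we find two explicit productivity thresholds. Below the first, with high probability, a set of investing and trustworthy seeds succeeds if and only if it contains the largest hub and all its neighbours, which number of order $\sqrt Z$. Above the second, $O(\ln Z)$ seeds suffice. Between them, an explicit fraction of the hub's neighbourhood suffices, and with probability bounded away from zero this number is asymptotically optimal among all placements. In this intermediate range, the budget needed for success with high probability falls if most seeds are trustworthy players who do *not* invest. In one example it falls from 60% to about 2% of the hub's degree.

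## I. Introduction

### A. Seeding Prosocial Behaviours

Hubs can decide whether prosocial behaviour spreads through a network [2], so they are natural targets for intervention. Simulations show that placing cooperators on hubs can promote cooperation, both in the Prisoner's Dilemma [3] and in nonlinear public goods games on hypergraphs [4].

Lim and Masuda [1] tested this idea in their symmetric N-player Trust Game (SNTG). Its players serve as both investors and trustees, and the value of investment accumulates geometrically, as in [5]. Placing investing and trustworthy players on the best-connected quarter of a Barabási–Albert (BA) network promoted trust. Unexpectedly, mixing them with trustworthy non-investors worked better still. The same authors derived a productivity threshold for super-linear payoffs by comparing the two hubs of a double star.

These observations raise three questions. How small can a successful intervention be? Are the best-connected nodes the right targets? Why should it help to recruit players who do not invest?

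### B. Existing Results and Rationale

Fixation probabilities from arbitrary initial configurations are known to first order in the selection strength [6], [7]. Diffusion approximations are available for two-player games on scale-free networks [8]. Neither approach applies here, because the payoffs in a hub's group grow exponentially with its degree.

Seed selection has been studied for Moran processes in which fitness depends only on type and location. It is hard to approximate in general, and submodular when the mutant is never at a disadvantage [9]. Seed sizes have also been analysed for threshold contagions on preferential attachment graphs [10], [11], where adoption is irreversible. In the SNTG, adoption is reversible and the better strategy depends on the configuration. We know of no earlier rigorous estimate of the minimum seed size for a multiplayer social dilemma on BA networks at fixed selection strength.

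### C. Contributions

For super-linear payoffs and fixed positive selection strength, we obtain the following.

- On any large network whose highest degree exceeds all others by a sufficient multiple of $\ln Z$, converting the largest hub's group establishes trust at every productivity (Theorem 1).
- On sequentially grown BA networks, the cost of converting a population of untrustworthy non-investors has three regimes (Theorem 2). The lower threshold is the double-star value of [1]. The upper one is new.
- Below the lower threshold, converting every node of degree above $m$, the number of edges per new node, fails with high probability (Corollary 1).
- Between the thresholds, trustworthy non-investors reduce the required budget by an explicit factor (Theorem 3).

The proofs use three established tools: a comparison of escape and absorption probabilities in the spirit of Ellison [12], Harris's graphical construction [13], and the Pólya urn representation of Berger, Borgs, Chayes and Saberi [14].

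## II. Model

### A. Strategies

We use the network SNTG of [1]. A strategy specifies whether to invest ($i$) or not ($n$) as an investor, and whether to be trustworthy ($t$) or untrustworthy ($u$) as a trustee. Of the four strategies $it$, $iu$, $nt$ and $nu$, we call the first two *investing types*.

### B. Payoffs

In a group of $N$ players, $N_I=\min(\lceil Np\rceil,N-1)$ investors are drawn uniformly at random. The other $N_T=N-N_I$ players are trustees. Put $S(j)=(w^j-1)/(w-1)$. If $j$ investors invest and $g$ trustees are trustworthy, the payoffs of the four actions are

$$
\Pi_i=\frac{g}{N_T}\frac{rS(j)}{j}-\frac{N_T-g}{N_T},\qquad \Pi_n=0,\qquad \Pi_t=\frac{rS(j)}{N_T},\qquad \Pi_u=\frac{S(j)}{N_T}. \tag{1}
$$

Each player receives the expectation of its payoff over the draw of roles.

### C. Structured Populations

The network is simple and connected, with $Z$ nodes. A node $u$ of degree $d_u$ and its neighbours form a group $B_u$. The total payoff $f_v$ of a player $v$ is the sum over all groups containing $v$. In each step, a uniformly chosen player $v$ picks a uniformly chosen neighbour $u$ and copies it with probability $1/(1+e^{-\beta(f_u-f_v)})$. There is no mutation.

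Throughout, the parameters are fixed, with

$$w>1,\qquad 0<r<1,\qquad 0<p<1,\qquad \beta>0.$$

Let $h$ be a node of maximum degree $\Delta$, let $\Delta_2$ be the maximum degree of the other nodes, and write $B=B_h$. We rank the neighbours of $h$ by degree, breaking ties in a fixed way.

By a *BA network* we mean the sequential model of [14]. It starts from two nodes joined by $m\ge2$ edges. Each new node sends $m$ edges, one at a time, to older nodes chosen in proportion to their current degrees. At the end we merge parallel edges. This differs from the networks simulated in [1] in the starting graph and the treatment of repeated choices. "With high probability" (w.h.p.) means with probability tending to 1 as $Z\to\infty$.

### D. Seeding

Let $\rho$ be the probability that all players eventually use $it$, given the network and the initial state. The *seeding number* $s$ is the smallest size of a set $A$ for which $\rho\ge1/2$ when $A$ starts with $it$ and all other nodes start with $nu$. Our results remain true if $1/2$ is replaced by any constant in $(0,1)$.

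## III. Results

### A. Payoffs in a Large Group

Consider a group with $N=d+1$ members and strategy counts $N_{it},N_{iu},N_{nt},N_{nu}$. Put $k=N_{it}+N_{iu}$. Let $I$ be a uniform $N_I$-subset of $\{1,\dots,d\}$. For $0\le j\le d$, define

$$X_j=|I\cap\{1,\dots,j\}|,\qquad \sigma(j)=\mathbb E\,S(X_j),\qquad \phi(j)=\mathbb E\,w^{X_j}=1+(w-1)\sigma(j).$$

The hypergeometric payoff formulae of [1] then take a short form.

**Lemma 1.** *The expected payoffs from the group satisfy*

$$
\begin{aligned}
NP_{it}&=r\sigma(k-1)+r\frac{N_{it}-1}{k-1}\sigma(k-1)+r\frac{N_{nt}}{k}\sigma(k)-\frac{N_I}{d}(N_{iu}+N_{nu}),\\
NP_{iu}&=\sigma(k-1)+r\frac{N_{it}}{k-1}\sigma(k-1)+r\frac{N_{nt}}{k}\sigma(k)-\frac{N_I}{d}(N_{iu}+N_{nu}-1),\\
NP_{nt}&=r\sigma(k),\qquad NP_{nu}=\sigma(k),
\end{aligned}\tag{2}
$$

*where a term with zero numerator is omitted.*

For $x\in[0,1]$, let $\lambda(x)$ be the unique root in $(1,w)$ of

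$$(1-x)(\lambda-1)+xw(1-1/\lambda)=p(w-1). \tag{3}$$

**Lemma 2.** *The function $\lambda$ is continuous and strictly decreasing, with $\lambda(1)=2r_1$ and $\lambda(0)=2r_2$, where*

$$r_1=\frac{w}{2[p+(1-p)w]},\qquad r_2=\frac{1-p+pw}{2}. \tag{4}$$

*Moreover, $\phi(j)\ge w^{pj}$, and $\phi(j)/\phi(j-1)=\lambda(j/d)+O(1/d)$ uniformly in $1\le j\le d$.*

See Appendices A and B for the proofs. In a group without $iu$ players, the lemmas give

$$\frac{P_{it}}{P_{nu}}=\frac{2r}{\lambda(k/d)}+r\frac{N_{nt}}{k}+o(1)\qquad\text{as }P_{nu}\to\infty. \tag{5}$$

The factor $\lambda$ is a consequence of role alternation. An $nu$ trustee faces $k$ potential investors, whereas an $it$ trustee faces only $k-1$. Under super-linearity, this one player changes the payoff by a constant factor, however large the group.

The numbers $2r_1$ and $2r_2$ are the weighted harmonic and arithmetic means of $1$ and $w$. Thus $1/2<r_1<r_2$, although either threshold may exceed 1. The value $r_1$ is the limiting double-star threshold $r^*_\infty$ of [1].

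### B. Networks with a Largest Hub

Put $C=9/(p\ln w)$.

**Theorem 1.** *For all sufficiently large $Z$, the following hold on every network with $\Delta\ge\Delta_2+C\ln Z$.*

*(a) If all members of $B$ start with $it$, then $\rho\ge1-e^{-Z}$, whatever the other players use.*

*(b) If only $it$ and $iu$ are present and some member of $B$ uses $iu$, then $\rho\le e^{-Z}$.*

*(c) If $r<r_1$, only $it$ and $nu$ are present, and some member of $B$ uses $nu$, then $\rho\le e^{-Z}$.*

See Appendix D for the proof. By (a), trust can take over even below the double-star threshold. By (b) and (c), a single neighbour of the hub can defeat all the other $Z-1$ players.

### C. Heterogeneous Networks

On BA networks, $\Delta$ and $\Delta-\Delta_2$ are both of order $\sqrt Z$ in probability.

**Theorem 2.** *On BA networks, the following hold as $Z\to\infty$.*

*(a) If $r<r_1$, then w.h.p. $s=\Delta+1$, and a seed set succeeds if and only if it contains $B$.*

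*(b) If $r_1<r<r_2$, put*

$$x^*=\frac{4r(r_2-r)}{(2r-1)(w-2r)}\in(0,1). \tag{6}$$

*For every $\varepsilon>0$, w.h.p. $s\le(x^*+\varepsilon)\Delta$. Conversely, there is $c>0$ such that, for every $\varepsilon>0$,*

$$\liminf_{Z\to\infty}\Pr\big(s\ge(x^*-\varepsilon)\Delta\big)\ge c.$$

*(c) If $r>r_2$, then $s/\ln Z$ is bounded in probability.*

See Appendix G for the proof. The upper bounds in (b) and (c) come from seeding $h$ and its neighbours of *lowest* degree. The lower bounds allow seeds anywhere in the network. In particular, $x^*$ is the infimum of the constants $x$ for which $s\le x\Delta$ w.h.p.

### D. Degree-Based Initialisation

**Corollary 1.** *Let $r<r_1$. On a BA network, give $it$ to every node of degree greater than $m$ and $nu$ to the others. Then w.h.p. $\rho\le e^{-Z}$.*

For $m=2$, this unsuccessful intervention converts about half of the population. Converting $B$ succeeds with a vanishing fraction of it.

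### E. Seeding with Non-investors

The last fraction in Eq. (5) shows why $nt$ players are useful. They repay investors without claiming a share of the repayments. Their effect is largest when investors are scarce, which is when $it$ needs help.

**Theorem 3.** *Let $r_1<r<r_2$, and put*

$$z^*=\frac{4r_1}{rw}\left(\sqrt{r_2-r_1}-\sqrt{r-r_1}\right)^2. \tag{7}$$

*Fix $z\in(z^*,1)$, and let $K=K(Z)$ satisfy $K/\ln Z\to\infty$ and $K=o(\sqrt Z)$. On a BA network, give $it$ to $h$ and its $K$ lowest-degree neighbours, $nt$ to its $\lceil z\Delta\rceil$ highest-degree neighbours, and $nu$ to all other nodes. Then $\rho\to1$ in probability. Moreover,*

$$\frac{z^*}{x^*}=\frac{r_1}{r}\left(2-\frac1r\right)\left(1-\frac{2r}{w}\right)\frac{\sqrt{r_2-r_1}-\sqrt{r-r_1}}{\sqrt{r_2-r_1}+\sqrt{r-r_1}}<1. \tag{8}$$

See Appendix G for the proofs of Corollary 1 and Theorem 3.

For $w\le2$, the ratio in Eq. (8) is below $(2-1/r)(1-r)\le3-2\sqrt2$, so the mixture cuts the budget more than fivefold. If $r_2\le1$, the ratio tends to zero as $r\uparrow r_2$. For example, $w=2$ and $p=3/5$ give $r_1=5/7$ and $r_2=4/5$. At $r=3/4$, we obtain $x^*=0.6$ and $z^*\approx0.0205$.

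## IV. Discussion

Under super-linear payoffs, a well-invested hub group enriches all its members. A poorly connected member can therefore out-earn the hub and convert it. This is why selecting seeds by degree can fail.

The results also give the double-star threshold of [1] a precise meaning on BA networks. Below $r_1$, no member of the largest group can be left out. Above $r_1$, a positive fraction can be. The second threshold $r_2$ marks the point beyond which a vanishing fraction suffices w.h.p.

Theorem 3 establishes a mechanism by which a mixture of $it$ and $nt$ outperforms either alone, since $nt$ alone never produces trust without mutation. It does not derive the numerical results of [1], which concern 1024 nodes with all four strategies initially present.

Our statements are asymptotic and concern eventual fixation. Conversion outside $B$ may be extremely slow, and our argument allows a time doubly exponential in $\Delta_2$. Trust is also fragile once established, since by Theorem 1(b) one $iu$ mutant in $B$ destroys it.

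We have not determined whether boundedly many seeds suffice for $r>r_2$, or whether $z^*$ is optimal among mixed interventions. The limiting distribution of $s/\Delta$ between the thresholds also remains open. A large second hub may provide a cheaper route to the first.

## Appendix

### A. Proof of Lemma 1

A player is a trustee with probability $N_T/N$. Given this, the investors are a uniform $N_I$-subset of the other $d$ members. These members include $k-1$ investing types if the player is itself an investing type, and $k$ otherwise. This gives the first terms of $P_{it}$ and $P_{iu}$, and the formulae for $P_{nt}$ and $P_{nu}$.

By Eq. (1), a trustworthy trustee returns a profit of $rS(j)/N_T$, split equally among the investing investors. This equals the amount it keeps. An $it$ member therefore returns $r\sigma(k-1)/N$ in expectation. By symmetry, each of the other $k-1$ investing types receives an equal share. Similarly, an $nt$ member returns $r\sigma(k)/N$, shared among $k$ players. These are the second and third terms.

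Finally, an investing type loses $1/N_T$ to a given untrustworthy co-player when the former is an investor and the latter a trustee. This has probability $N_IN_T/(Nd)$, which gives the last terms. ∎

### B. Proof of Lemma 2 and Derivation of Eqs. (6)–(8)

Let $F(x,\lambda)$ be the left side of Eq. (3). We have $F(x,1)=0$ and $F(x,w)=w-1$. For $1<\lambda<w$,

$$\partial_\lambda F=1-x+xw/\lambda^2\ge1/w,\qquad \partial_xF=(\lambda-1)(w/\lambda-1)>0.$$

Hence the root is unique, continuous and strictly decreasing. Its endpoint values follow by substitution. Since $pd\le N_I\le pd+2$, Jensen's inequality gives $\phi(j)\ge w^{jN_I/d}\ge w^{pj}$.

*(Monotonicity of the ratios.)* Put $\lambda_j=\phi(j)/\phi(j-1)\in[1,w]$ and $n=N_I$. The number $\binom dn\phi(j)$ is the coefficient of $t^n$ in $(1+wt)^j(1+t)^{d-j}$. For $1\le j\le d-1$, let $a_l$ be the coefficients of $(1+wt)^{j-1}(1+t)^{d-j-1}$. Expansion gives

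$$\binom dn^2\left[\phi(j)^2-\phi(j-1)\phi(j+1)\right]=(w-1)^2\left(a_{n-1}^2-a_na_{n-2}\right).$$

The right side is nonnegative by Newton's inequalities for real-rooted polynomials. Thus $\lambda_{j+1}\le\lambda_j$.

*(Approximation of the ratios.)* We have

$$(w-1)\,\mathbb E\big[w^{X_j}\mathbf 1_{l\in I}\big]=\begin{cases}w[\phi(j)-\phi(j-1)],&l\le j,\\ \phi(j+1)-\phi(j),&l>j.\end{cases}$$

Summing over $l$ and dividing by $d\phi(j)$ gives a form of the Krawtchouk recurrence,

$$(1-j/d)(\lambda_{j+1}-1)+(j/d)\,w(1-1/\lambda_j)=(w-1)N_I/d\qquad(0\le j\le d),$$

where terms with zero coefficient are omitted. Using it at $j-1$ and $j$, together with monotonicity, we obtain

$$F\big((j-1)/d,\lambda_j\big)\le(w-1)N_I/d\le F(j/d,\lambda_j).$$

Hence $F(j/d,\lambda_j)=p(w-1)+O(1/d)$. The bound on $\partial_\lambda F$ gives $\lambda_j=\lambda(j/d)+O(1/d)$. ∎

*(The constants $x^*$ and $z^*$.)* Let $r_1<r<r_2$. Solving $\lambda(x^*)=2r$ gives Eq. (6). For $0<x<1$ and $\lambda=\lambda(x)$, Eq. (3) is equivalent to

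$$\frac{x}{1-x}=\frac{2r_1\lambda(2r_2-\lambda)}{w(\lambda-2r_1)}.$$

Put $a=r_2-r_1$, $b=r-r_1$ and $v=\lambda/2-r_1>0$. Then

$$\frac{x}{r(1-x)}\left(1-\frac{2r}{\lambda}\right)=\frac{4r_1}{rw}\left(a+b-v-\frac{ab}{v}\right)\le z^*.$$

Consequently,

$$\frac{2r}{\lambda(x)}+rz^*\frac{1-x}{x}\ge1\qquad(0<x<1). \tag{A.1}$$

Equation (8) follows from $r_2-r=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$. Each of its four factors lies in $(0,1)$.

### C. Hub-Dominated States

From now on, $\sigma$, $k$ and $N_{nt}$ refer to $B$. Let $k_u$ be the number of investing types in $B_u$. Define

$$W(k)=\frac{\sigma(\min(k,\Delta))}{\Delta+1},\qquad \mu=\max_{u\ne h}\min(k_u,pd_u+2),$$

$$L=\frac{Zw^{\mu+1}}{w-1},\qquad L^*=\frac{Zw^{p\Delta_2+3}}{w-1}.$$

The function $W$ is nondecreasing, and $Z\le L\le L^*$.

By Eq. (1), a payoff from any group other than $B$ lies in $[-1,S(\mu)]$. The loss term in Eq. (2) contributes at most 1 in absolute value to a payoff from $B$. For each player, these contributions together have absolute value at most $L$.

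Lemma 2 gives $W(k)\ge(w^{p(k-1)}-1)/((w-1)Z)$. Since $w^{pC\ln Z}=Z^9$, for large $Z$ we have

$$k\ge\Delta_2+C\ln Z\ \Longrightarrow\ W(k)\ge Z^6L^*, \tag{A.2}$$

$$k\ge\max_{u\ne h}k_u/p+C\ln Z\ \Longrightarrow\ W(k)\ge Z^6L. \tag{A.3}$$

Call a state *hub-dominated* if $W(k)\ge Z^3L$. In such a state $S(k)\ge W(k)\ge Z^4$, so $k$ and $\Delta$ tend to infinity with $Z$. If also $k\le\Delta$ and $B$ contains no $iu$ player, Lemmas 1 and 2 give

$$
\frac{f_v}{W(k)}=o(1)+\begin{cases}
2r/\lambda(k/\Delta)+rN_{nt}/k,&v\in B\text{ uses }it,\\
1,&v\in B\text{ uses }nu,\\
r,&v\in B\text{ uses }nt,\\
0,&v\notin B.
\end{cases}\tag{A.4}
$$

The error is uniform over networks and over these states.

### D. Proof of Theorem 1

When $v$ copies $u$, call $f_v-f_u$ the *cost* of the imitation.

**Lemma 3.** *Fix $c>0$, and let $W\ge Z^6L^*$. Let $\mathcal D$ be a set of states containing an absorbing state $a$. Suppose that:*

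1. *every imitation that leaves $\mathcal D$ costs at least $cW$;*
2. *from each state in $\mathcal D$, some sequence of at most $Z$ imitations, each costing at most $6Z^3L^*$, reaches $a$ within $\mathcal D$.*

*For large $Z$, the process started in $\mathcal D$ is absorbed at $a$ with probability at least $1-e^{-Z}$.*

*Proof.* Each step leaves $\mathcal D$ with probability at most $e^{-\beta cW}$. From any state in $\mathcal D$, the probability of following the prescribed sequence is at least

$$(2Z^2)^{-Z}e^{-6\beta Z^4L^*}\ge e^{-W/Z}.$$

Divide time into blocks of $Z$ steps. The expected number of blocks begun before exit or absorption at $a$ is at most $e^{W/Z}$. The probability of exit is therefore at most $Ze^{W/Z-\beta cW}\le e^{-Z}$. ∎

*Proof of (a).* Take $W=W(\Delta)$, which is at least $Z^6L^*$ by Eq. (A.2). Let $\mathcal D$ consist of the states in which all of $B$ uses $it$. Members of $B$ earn at least $2rW-L^*$, and other players have payoffs in $[-L^*,L^*]$. This verifies condition 1. By connectedness, the other players can be converted to $it$ one at a time, each at cost at most $2L^*$. Apply Lemma 3 with $a$ the all-$it$ state.

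*Proof of (b).* Take the same $W$. Let $\mathcal D$ consist of the states with only $it$ and $iu$ players and at least one $iu$ player in $B$. By Eq. (2), an $iu$ member receives at least $W-1$ from $B$, and at least $(1-r)W$ more than an $it$ member does. This verifies condition 1. Convert to $iu$ first $h$, if necessary, then the rest of $B$, and then the other players. Each imitation costs at most $2L^*$. Apply Lemma 3 with $a$ the all-$iu$ state.

Part (c) is the case $k_0=\Delta$, $\delta=2(r_1-r)$ of the next result.

**Proposition 1.** *Fix $\delta>0$. Suppose that an integer $k_0$ satisfies $\Delta_2+C\ln Z\le k_0\le\Delta$ and $\lambda(k_0/\Delta)\ge2r+\delta$. For large $Z$, every initial state with only $it$ and $nu$ players and with $k\le k_0$ has $\rho\le e^{-Z}$.*

*Proof.* Let $\mathcal D$ be the set of these states, and take $W=W(k_0)\ge Z^6L^*$. For $k\le k_0$, we have $2r/\lambda(k/\Delta)\le1-\delta/w$. By Eq. (A.4), in any hub-dominated state of $\mathcal D$, an $nu$ member of $B$ out-earns every $it$ player by at least $\delta W(k)/(2w)$. An exit requires such a member to copy $it$ when $k=k_0$. This verifies condition 1.

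Since $k_0<|B|$, some member of $B$ uses $nu$. Convert to $nu$ first $h$, if necessary, then the rest of $B$, and then the other players. While $W(k)\ge Z^3L^*$, the state is hub-dominated and the conversions take place within $B$, so their costs are negative. Afterwards, all payoffs have absolute value at most $3Z^3L^*$ by Eq. (2). This verifies condition 2 with $a$ the all-$nu$ state. ∎

### E. Growth from a Partial Seed

Consider a sequence of networks with $Z\to\infty$ and the following properties.

- **(N1)** $\Delta/\ln Z\to\infty$ and $\limsup\Delta_2/\Delta<1$.
- **(N2)** For each $\varepsilon>0$, there is $D$ such that eventually at most $\varepsilon\Delta$ neighbours of $h$ have degree above $D$.
- **(N3)** $\max_{u\ne h}|B\cap B_u|=O(\ln Z)$, and $h$ lies in $o(\Delta)$ triangles.
- **(N4)** For each $\varepsilon>0$, boundedly many nodes have degree at least $\varepsilon\Delta$. For each fixed $\ell$, each such node other than $h$ is joined to $h$ by $o(\Delta)$ paths of length at most $\ell$.

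**Proposition 2.** *Assume (N1)–(N4) and $r>r_1$. Give $it$ to the set $A_0$ consisting of $h$ and its $K$ lowest-degree neighbours. Let every other player use $nt$ or $nu$. Then $\rho\to1$ in each of these cases:*

*(i) $K=\lceil x\Delta\rceil$, where $x\in(0,1)$ is fixed and $\lambda(x)<2r$;*

*(ii) $r>r_2$, $K/\ln Z\to\infty$ and $K=o(\Delta)$;*

*(iii) $r<r_2$, $K$ is as in (ii), and the set $Q$ of the $\lceil z\Delta\rceil$ highest-degree neighbours of $h$ uses $nt$, where $z\in(z^*,1)$ is fixed.*

*Proof.* We show that $B$ fills with $it$ before any other group can compete with it.

Run the process in continuous time. For each ordered pair of neighbours, $v$ *looks at* $u$ at the times of an independent Poisson process of rate $1/d_v$. Each look carries an independent mark $\zeta$ with $\Pr(\zeta<a)=1/(1+e^{-\beta a})$, and $v$ copies $u$ if $f_u-f_v>\zeta$. This construction leaves $\rho$ unchanged. W.h.p., all marks up to time $Z^2$ satisfy $|\zeta|<Z$, and every neighbour of $h$ looks at $h$ by that time.

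Define three sets that depend only on the looks.

- $A_t$ grows from $A_0$ by adding any node that looks at a current member. It contains every investing type at time $t$.
- $U_t$ consists of the neighbours of $h$ that have not looked at $h$ by time $t$.
- $Y_t=A_0\cup(B\setminus U_t)$.

Choose $y<1$ with $y>\limsup\Delta_2/\Delta$ and $\lambda(y)<2r$. By (N2), there is a constant $T\ge1$ with

$$\mathbb E|U_T|=\sum_{v\sim h}e^{-T/d_v}\le(1-y)\Delta/2.$$

Chebyshev's inequality gives $|Y_T|\ge y\Delta$ w.h.p.

Also by (N2), there is a constant $D$ bounding the degrees of all nodes in $A_0\setminus\{h\}$ and of at least half the neighbours of $h$. With $c=1/(8D)$, Chernoff's bound gives

$$\Pr(|Y_t|<c\Delta t)\le e^{-c\Delta t/4}\qquad(0<t\le1). \tag{A.5}$$

Let $M$ be the transition matrix of simple random walk on the network. Counting time-ordered chains of looks gives

$$\Pr(v\in A_t)\le\sum_{\ell\ge0}\frac{t^\ell}{\ell!}M^\ell(v,A_0). \tag{A.6}$$

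*(Step 1: other groups at time $T$.)* We claim that

$$\max_{u\ne h}|A_T\cap B_u|/\Delta\to0\quad\text{in probability}. \tag{A.7}$$

It suffices, for each $\varepsilon>0$, to treat the boundedly many $u\ne h$ with $d_u\ge\varepsilon\Delta$. For large $Z$, they lie outside $A_0$. By Eq. (A.6),

$$\mathbb E|A_T\cap B_u|\le1+d_u\sum_{\ell\ge0}\frac{T^\ell}{\ell!}M^{\ell+1}(u,A_0).$$

Consider a walk of length $\ell+1$ from $u$ to $A_0$. The edge by which it last leaves $u$ begins a path from $u$ to $h$ of length at most $\ell+2$. By (N4), there are $o(\Delta)$ such edges. Hence $M^{\ell+1}(u,A_0)\le(\ell+1)\,o(\Delta)/d_u\to0$ for each $\ell$. Dominated convergence and Markov's inequality prove Eq. (A.7).

*(Step 2: other groups at all earlier times.)* We claim that w.h.p.

$$\max_{u\ne h}|A_t\cap B_u|\le\frac p2|Y_t|\qquad\text{for all }t\le T. \tag{A.8}$$

In case (i), this follows from Eq. (A.7), because $|Y_t|\ge x\Delta$.

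In the other cases, fix $\tau\in(0,1/2)$. Equations (A.5) and (A.7) prove the claim for $t\in[\tau,T]$. For smaller $t$, reversibility gives

$$\sum_vM^\ell(v,a)\le\sum_vd_vM^\ell(v,a)=d_a.$$

A node outside $B$ needs at least two steps to reach $h$, and at least one to reach another seed. Thus Eq. (A.6) yields, for $t\le1$,

$$\mathbb E|A_t\setminus B|\le\Delta(e^t-1-t)+DK(e^t-1)\le\Delta t^2+2DKt.$$

Put $t_i=2^iK/\Delta$ for $i\ge0$. For $t_i\le2\tau$, the two inequalities

$$|Y_{t_i}|\ge c\Delta t_i,\qquad |A_{t_i}\setminus B|\le pc\Delta t_i/8$$

hold except with probability at most $e^{-c2^iK/4}+8(1+2D)t_i/(pc)$. These probabilities sum to $o(1)+O(\tau)$.

Suppose all these inequalities hold. Monotonicity then gives $|A_t\setminus B|\le p|Y_t|/4$ for every $t\le\tau$, where for $t\le t_0$ we use $|Y_t|\ge K$. By (N3), also $|B\cap B_u|\le pK/4\le p|Y_t|/4$ for large $Z$. Hence Eq. (A.8) fails with probability $o(1)+O(\tau)$. Letting $\tau\downarrow0$ proves the claim.

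*(Step 3: the supply of $nt$ players in case (iii).)* Since $Q$ contains the neighbours of highest degree,

$$\mathbb E|Q\cap U_t|=\sum_{v\in Q}e^{-t/d_v}\ge z\,\mathbb E|U_t|.$$

Both counts are monotone in $t$ and have variance at most $\Delta$. Their means are $\Delta$-Lipschitz in $t$. Chebyshev's inequality on arbitrarily fine finite grids therefore gives, w.h.p.,

$$|Q\cap U_t|\ge z|U_t|-o(\Delta)\qquad\text{uniformly for }t\le T. \tag{A.9}$$

*(Step 4: induction over the looks.)* Work on the intersection of the preceding high-probability events. We show that the following hold up to time $Z^2$, or until all of $B$ uses $it$ if that is earlier:

- every member of $Y_t$ uses $it$;
- in case (iii), every member of $Q\cap U_t$ that lies in no triangle with $h$ uses $nt$.

Both hold initially. Suppose they hold just before a look. Then $k\ge|Y_t|\ge K$. For $t\le T$, Eqs. (A.8) and (A.3) show that the state is hub-dominated. For $t>T$, the same follows from $k\ge y\Delta$, (N1) and Eq. (A.2).

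We next find a constant $\delta>0$ such that

$$\frac{2r}{\lambda(k/\Delta)}+r\frac{N_{nt}}k\ge1+\delta. \tag{A.10}$$

Monotonicity of $\lambda$ gives this in cases (i) and (ii), and in case (iii) when $k\ge y\Delta$.

In the remaining situation, $t\le T$ and $|U_t|\ge\Delta-k\ge(1-y)\Delta$. Put $z'=(z+z^*)/2$. The induction hypothesis, (N3) and Eq. (A.9) give $N_{nt}\ge z'(\Delta-k)$ for large $Z$. By Eq. (A.1), the left side of Eq. (A.10) is then at least $1+r(z'-z^*)(1-y)$.

By Eqs. (A.4) and (A.10), each $it$ member of $B$ out-earns every player with another strategy by more than $Z$. Hence no such member switches, and anyone who looks at $h$ adopts $it$. This preserves the first statement.

Likewise, each $nt$ member of $B$ out-earns every player outside $B$ by more than $Z$. A neighbour of $h$ in no triangle with $h$ has all its other neighbours outside $B$. This preserves the second statement.

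Since $Y_{Z^2}=B$, the process w.h.p. reaches a state in which all of $B$ uses $it$. The strong Markov property and Theorem 1(a) finish the proof. ∎

### F. Properties of BA Networks

We use the following representation [14, Theorem 2.1, with $\alpha=0$]. Let $\psi_1=1$, and let $\psi_j\sim\mathrm{Beta}(m,(2j-3)m)$ be independent for $j\ge2$. Put

$$R_j=\prod_{i=2}^j(1-\psi_i)^{-1},\qquad \xi_j=\psi_jR_j.$$

Conditionally on $\psi=(\psi_j)$, all edges choose their endpoints independently. Each of the $m$ edges sent by node $l$ goes to $j<l$ with probability $q_{jl}=\xi_j/R_{l-1}$.

We have $\mathbb E\psi_j=1/(2j-2)$, and $\mathbb E\psi_j^n=O(j^{-n})$ for each $n$. Therefore $\sum(\psi_j-\mathbb E\psi_j)$ and $\sum\psi_j^2$ converge almost surely, so $R_j/\sqrt j\to R\in(0,\infty)$. The Borel–Cantelli lemma gives $\psi_j=O(j^{\gamma-1})$ for every $\gamma>0$. Hence, almost surely,

$$\xi_j\to0,\qquad q_{jl}=O\big(j^\gamma/\sqrt{jl}\big)\quad\text{for every }\gamma>0. \tag{A.11}$$

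The $\xi_j$ are almost surely distinct, because $\xi_j=R_{j-1}\psi_j/(1-\psi_j)$ has a continuous distribution given the earlier variables. We now condition on such a $\psi$ and allow constants to depend on it.

*(Largest degrees.)* Up to an error of at most $m$, the degree $d_j$ is a sum of independent indicators with means $1-(1-q_{jl})^m$, $l>j$. For fixed $j$, it follows that $d_j/\sqrt Z\to2m\xi_j/R$ in probability. The sum of the means is $O(j^{-1/4}\sqrt Z)$ uniformly in $j$. By Chernoff's bound, for each $\varepsilon>0$ there is $J$ such that w.h.p. $d_j<\varepsilon\sqrt Z$ for all $j>J$.

Thus w.h.p. $h$ is the fixed index maximising $\xi_j$, and

$$\Delta/\sqrt Z\to2m\xi_h/R,\qquad \Delta_2/\Delta\to\max_{j\ne h}\xi_j/\xi_h<1. \tag{A.12}$$

This gives (N1) and the first part of (N4).

*(Degrees of the hub's neighbours.)* W.h.p., $h$ has $O(\varepsilon\sqrt Z)$ neighbours with index at most $\varepsilon^2Z$. Reveal the edges sent by the remaining nodes in decreasing order of index. The number of edges received by a node is then known before its own edges are revealed.

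At most $mZ/(D-m)$ nodes receive more than $D-m$ edges. Each of them with index above $\varepsilon^2Z$ attaches to $h$ with conditional probability $O(1/(\varepsilon\sqrt Z))$. The number that do so is dominated by a binomial variable of mean $O(\sqrt Z/(\varepsilon(D-m)))$. For large $D$, it is w.h.p. at most $\varepsilon\sqrt Z$. This gives (N2).

*(Overlaps and short paths.)* At most $m$ common neighbours of $h$ and $u$ have index below $\max(h,u)$. Later nodes $l$ are common neighbours independently, with probabilities at most $m^2q_{hl}q_{ul}=O(1/l)$. Chernoff's bound and a union bound give $\max_{u\ne h}|B\cap B_u|=O(\ln Z)$ w.h.p.

The probability that a given set of distinct edges is present is at most $\prod mq_{jl}$. By Eq. (A.11), the expected number of paths of length $\ell$ between two fixed nodes is

$$O\big(Z^{\gamma\ell}(\ln Z)^{\ell-1}\big).$$

The same bound with $\ell=3$ holds for triangles through a fixed node. Taking $\gamma$ small and using Markov's inequality completes (N3) and (N4).

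We have verified (N1)–(N4) through countably many bounds, each holding w.h.p. given $\psi$. Every subsequence therefore has a further subsequence along which (N1)–(N4) hold almost surely. Consequently, **Proposition 2 holds on BA networks with $\rho\to1$ in probability.**

Two further facts are needed.

*(A neighbour of degree at most $m$.)* Among the last $\lfloor Z^{2/3}\rfloor$ nodes, the number attached to $h$ is a sum of independent indicators with mean of order $Z^{1/6}$. It is therefore positive w.h.p. The expected number of these neighbours that receive an edge is

$$O\big(Z^{1/6}\cdot Z^{2/3}\cdot Z^{\gamma-1}\big)=o(1)\qquad\text{for }\gamma<1/6.$$

Thus w.h.p. $h$ has a neighbour of degree at most $m$.

*(A large gap has positive probability.)* Without conditioning on $\psi$, we claim that

$$\Pr\Big(\sup_{j\ge2}\xi_j<\theta\Big)>0\qquad(0<\theta<1). \tag{A.13}$$

Since $\xi_j\to0$ and $R_J\ge1$, there is $J$ for which $\sup_{j>J}\xi_j/R_J<\theta/2$ has positive probability. This event depends only on $\psi_{J+1},\psi_{J+2},\dots$. Independently, $R_J<1+\theta$ has positive probability. On both events, $\xi_j=R_j-R_{j-1}<\theta$ for $2\le j\le J$, and $\sup_{j>J}\xi_j<\theta$. This proves Eq. (A.13).

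### G. Proofs of Theorems 2 and 3 and Corollary 1

*Theorem 2(a).* By Eq. (A.12), the degree condition of Theorem 1 holds w.h.p. Apply parts (a) and (c) of that theorem.

*Theorem 2(b).* Every $x\in(x^*,1)$ satisfies $\lambda(x)<2r$, so Proposition 2(i) gives the upper bound.

For the lower bound, let $c>0$ be the probability in Eq. (A.13) with $\theta=x^*/2$. Since $\xi_1=1$, on that event the limit of $\Delta_2/\Delta$ is below $x^*/2$. We may assume $\varepsilon<x^*/2$. Conditionally on the event, $k_0=\lfloor(x^*-\varepsilon)\Delta\rfloor$ satisfies the hypotheses of Proposition 1 w.h.p., with $\delta=\lambda(x^*-\varepsilon)-2r>0$. Any set of at most $k_0$ seeds has at most $k_0$ members in $B$, so it fails. Hence $s>k_0$.

*Theorem 2(c).* Proposition 2(ii) gives $s\le K+1$ w.h.p. whenever $K/\ln Z\to\infty$ and $K=o(\sqrt Z)$. Since $K/\ln Z$ may diverge arbitrarily slowly, $s/\ln Z$ is bounded in probability.

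*Corollary 1.* W.h.p. the hub has a neighbour of degree at most $m$, which starts with $nu$. Apply Theorem 1(c).

*Theorem 3.* Proposition 2(iii) gives $\rho\to1$ in probability. Equation (8) was derived in Appendix B. ∎
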